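# Universal Probing for Quasi-Stochastic Approximation: Exact Rates and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— In learning and control, noise usually reaches a stochastic approximation algorithm through an unknown dynamical system. We ask whether one deterministic input sequence, fixed in advance, can replace a non-degenerate i.i.d. input for all such systems and converge faster. We answer this for discrete-time plants on compact state spaces that are incrementally exponentially stable, uniformly in the input.**

**Let $\varphi$ be nondecreasing. For inputs with finitely many values, one sequence can give averaging error $O(\varphi(n)/n)$ for all $C^\infty$ plants and outputs if and only if $\varphi(n)/\log n\to\infty$. For uniformly distributed inputs the same holds when derivatives of order $k$ are bounded by $e^{o(k^2)}$. If $e^{\varepsilon k^2}$ is allowed, no sequence improves on the Monte Carlo exponent $1/2$. These rates and limits carry over to bounded trajectories of quasi-stochastic approximation with gain $1/(n+1)$, under the usual stability and eigenvalue conditions on the mean flow.**

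## I. Introduction

Stochastic approximation [2], [3] finds a root of an expectation from samples. In TD-learning and Q-learning the samples come from a plant with state $x_n$ and input $u_n$:

$$\theta_{n+1}=\theta_n+a_nf(\theta_n,x_n,u_n),\qquad x_{n+1}=F(x_n,u_n).\tag{1}$$

If the inputs are i.i.d. with law $\nu$, the target is a root $\theta^*$ of the steady-state mean $\bar f$ of $f$. The error is typically of order $n^{-1/2}$.

Quasi-stochastic approximation (QSA) uses a deterministic signal instead, an idea that goes back to [5]; see also [6]. Shirodkar and Meyn [1] developed a continuous-time theory to support the Q-learning algorithm of [4], and obtained the rate $1/t$ for linear models. This was extended to nonlinear models in [7]. Rates close to $1/t^2$ are obtained with averaging in [8].

These results concern the signal that enters $f$. In [1] its centered partial integrals are assumed bounded, and in [8] it is a function of finitely many sinusoids. In (1), however, the designer chooses only $\boldsymbol u$. A plant driven by sinusoids generally has a different steady state from one driven by white noise, so the algorithm solves a different equation.

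We therefore ask for a *universal* signal: one sequence, chosen without knowledge of the plant and without feedback, that reproduces the white-noise steady state of every stable plant. For an output $g$ with steady-state mean $\bar g$ under i.i.d. input, put

$$D_n=\sum_{k<n}\big(g(x_k,u_k)-\bar g\big).\tag{2}$$

A signal *achieves* $\varphi$ on a class if $D_n=O(\varphi(n))$ for every plant and output in the class and every initial state. For plants that are stable in the sense of (A2) below, non-degenerate $\nu$, and nondecreasing $\varphi\ge1$, we prove the following.

| Input law | Derivatives of order $k$ of $F$ and $g$ | Achievable $\varphi$ |
|---|---|---|
| Finitely supported | Any growth | Exactly those with $\varphi(n)/\log n\to\infty$ |
| Any law on a cube | $e^{o(k^2)}$ | Exactly those with $\varphi(n)/\log n\to\infty$ |
| Uniform on a cube | $O(e^{\varepsilon k^2})$, for any fixed $\varepsilon>0$ | No $n^\beta$ with $\beta<1/2$ |

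For example, a single binary sequence gives error $O(n^{-1}\log n\log\log n)$ for all smooth stable plants in all dimensions, while none gives $O(n^{-1}\log n)$. With uniformly distributed amplitudes, no gain in exponent is possible on the $C^\infty$ class. The upper bounds extend to (1), even when the plant depends on $\theta_n$.

The closest earlier work is on Markov chain quasi-Monte Carlo. Chen, Dick and Owen [9] prove consistency for contracting chains. Dick, Rudolf and Zhu [10] prove that chain-dependent driving sequences exist with nearly the Monte Carlo rate. Chen [11] obtains a better rate under strong assumptions; see the survey [13]. Liu [12] bounds the error of a Langevin sampler by $O(n^{-1+\delta})$ plus a term that does not vanish at fixed step size. Levin's normal numbers [14] have discrepancy $O(n^{-1}\log^2n)$ for one fixed system, the digit shift. To our knowledge, this literature contains neither the exact set of universal rates nor the smoothness threshold.

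The main new step is to expand the input–output maps of all admissible plants in one countable dictionary, with rapidly decaying coefficients. Using holomorphic dependence on parameters for such expansions is an idea we take from Cohen and DeVore [17]. Our plants need not be analytic, so that dependence has to be constructed. We then balance the dictionary by methods of Beck [15] and of Lovász, Spencer and Vesztergombi [16]. One lower bound uses a nonnegative kernel, a device familiar from quadrature theory [18].

Section II constructs the signal and proves convergence of QSA. Section III contains the lower bounds. Section IV gives an application to TD-learning, and Section V concludes.

## II. Convergence with a Universal Signal

Write $\|F\|_k$ for the largest absolute value of a partial derivative of order at most $k$ on a given set. We use the following assumptions.

**(A1)** The input set $U$ is a finite subset of $[0,1]^p$ (the *finite case*) or the whole cube (the *continuous case*). The probability law $\nu$ on $U$ is not a point mass.

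**(A2)** The set $X\subset\{x\in\mathbb R^m:|x|\le K\}$ is compact, and $F(X\times U)\subset X$. Every composition $G$ of $\ell\ge0$ maps $F(\cdot,u)$, $u\in U$, satisfies
$$|G(x)-G(x')|\le K\lambda^\ell|x-x'|,\qquad \|DG(x)\|\le K\lambda^\ell,\qquad x,x'\in X.$$
Here $K\ge1$ and $0<\lambda<1$ may depend on the plant.

**(A3)** The maps $F$ and $g$ are *regular*. This means that they are $C^\infty$ on the whole Euclidean space and, in the continuous case only, that $\log^+\|\cdot\|_k=o(k^2)$ on every compact set.

**(A4)** The function $\varphi\ge1$ is nondecreasing, and $\varphi(n)/\log n\to\infty$.

Under (A2), the plant driven by i.i.d. inputs has a unique stationary law and approaches it geometrically. This defines $\bar g$. Analytic and Gevrey maps are regular, and regularity is preserved by sums, products and differentiation.

### A. Averaging

*Theorem 2.1:* Under (A1) and (A4) there is a sequence $\boldsymbol u$ in $U$, depending only on $U,\nu,\varphi$, such that
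$$|D_n|\le C\varphi(n),\qquad n\ge1,$$
for all $F,g$ satisfying (A2) and (A3) and all $x_0\in X$. One constant $C$ serves any family that shares $m,K,\lambda$ and the derivative bounds in (A3).

All constants in the proof are uniform in this sense. We first record a way to enlarge the state.

*Lemma 2.2:* Let $z_{n+1}=\Lambda(x_n,u_n)z_n+b(x_n,u_n)$ and $z_0=0$, with $\Lambda,b$ regular. Suppose that products of $\ell$ consecutive matrices $\Lambda$ along plant trajectories have norm at most $K\lambda^\ell$. Then $(x_n,z_n)$ is the state of a regular plant satisfying (A2), with new constants that are uniform over families with common bounds.

*Proof:* See Appendix A. ∎

Taking $z_{n+1}=g(x_n,u_n)$ reduces Theorem 2.1 to averages of the state. We translate so that $0\in X$. We also enlarge $\lambda$ so that $\lambda=\mu^2>1/2$ with $\mu<1$ rational.

Next we quantize the past. A *cell of generation $j\ge1$* is a point of $U$ in the finite case. In the continuous case it is a member of the dyadic partition of side $2^{-j}$. A *word of level* $|w|=\ell$ is a list $w=(I_1,\dots,I_\ell)$ in which $I_i$ is a cell of generation $\ell+1-i$. The word of level $\ell$ at time $n$ is defined by $u_{n-i}\in I_i$.

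Two operations lower the level by one:

- $w'$ is obtained by deleting $I_1$.
- $w^-$ is obtained by deleting $I_\ell$ and replacing each other cell by its parent.

These operations commute. Write $v\preceq w$ if $v$ is a nonempty word among $w,w^-,w^{--},\dots$. Let $u_w$ be the center of $I_1$, and define

$$y_\emptyset=0,\qquad \zeta_w=(y_{w'},u_w),\qquad y_w=F(\zeta_w).$$

By (A2), the state $\ell$ steps ago affects the present state by $O(\lambda^\ell)$. In the continuous case, the derivative of the present state with respect to the input $i$ steps ago is $O(\lambda^i)$. Since $\sum_{i\le\ell}\lambda^i2^{i-\ell}=O(\lambda^\ell)$, we obtain

$$|y_w-y_{w^-}|\le C\lambda^{|w|},\qquad |x_n-y_w|\le C\lambda^{|w|},\tag{3}$$

where in the second bound $w$ is a word at time $n$.

*Lemma 2.3:* There are functions $\psi_1,\psi_2,\dots$ from words to $[-1,1]$, depending only on $U$, with the following property. For each plant as above there are vectors $c_j$ such that, for all words $w$,
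$$y_w=\sum_jc_j\psi_j(w),\qquad |c_j|\le Cj^{-10}.$$

The proof is given in Section II-B.

*Lemma 2.4:* For any integers $L,T\ge1$ there are inputs $u_0,\dots,u_{T-1}$ such that
$$\Big|\sum_{k=L}^n\big(\psi_j(w_k)-\mathsf E\psi_j(W)\big)\Big|\le CLj^8,\qquad j\ge1,\quad L\le n\le T.$$
Here $w_k$ is the word of level $L$ at time $k$, $W$ is the word of $L$ i.i.d. inputs, and $C$ is absolute.

*Proof:* See Appendix C. ∎

*Proof of Theorem 2.1:* Let $L(k)$ be the largest power of two not exceeding $\varphi(k)$. The times with a given value $L(k)=L$ form a finite interval, which we call a stage. Fill each stage with a string from Lemma 2.4. This defines $\boldsymbol u$ without reference to any plant.

Let $\bar x$ be the stationary mean. The first $L$ times of a stage contribute $O(L)$ to $\sum_k(x_k-\bar x)$. At the remaining times, (3) gives
$$x_k-\bar x=y_{w_k}-\mathsf Ey_W+O(\lambda^L).$$
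By Lemmas 2.3 and 2.4, partial sums of $y_{w_k}-\mathsf Ey_W$ within the stage are bounded by $CL\sum_jj^{-2}$.

The values of $L$ used up to time $n$ sum to at most $2\varphi(n)$. Moreover $\sum_k\lambda^{L(k)}<\infty$ for every $\lambda<1$, by (A4). Hence $|\sum_{k\le n}(x_k-\bar x)|\le C\varphi(n)$. ∎

### B. A common expansion for all plants

We describe a plant by the corrections between its Taylor polynomials at successively finer words. The expansion points are themselves computed from these corrections. As a result, $y_w$ is a polynomial in the corrections, whether or not $F$ is analytic.

Fix an integer $R\ge3$, chosen below. Put $r_\ell=R$ in the finite case and $r_\ell=R\ell$ in the continuous case. For $|w|=\ell$, let $T_w$ be the Taylor polynomial of $F$ at $\zeta_w$ of degree $r_\ell-1$, and let $T_\emptyset=0$. Define vectors $t_{w,\alpha}$ by

$$P_w(h):=(T_w-T_{w^-})(\zeta_w+h)=\mu^{2\ell}\sum_{|\alpha|<r_\ell}t_{w,\alpha}\,(h/\mu^\ell)^\alpha.\tag{4}$$

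By (3), $|\zeta_w-\zeta_{w^-}|_1\le\mu^\ell$ for large $\ell$. Taylor's theorem then gives
$$|\partial^\alpha P_w(0)|\le C\|F\|_{r_\ell}\,\mu^{\ell(r_{\ell-1}-|\alpha|)}$$
for $|\alpha|<r_{\ell-1}$. The same bound is immediate for $r_{\ell-1}\le|\alpha|<r_\ell$. Thus, for large $\ell$,

$$|t_{w,\alpha}|\le C\|F\|_{r_\ell}\,\mu^{\ell(r_{\ell-1}-2)}.\tag{5}$$

List all scalar entries of the $t_{w,\alpha}$ as $t=(t_1,t_2,\dots)$, in order of increasing level.

- In the finite case there are $O(|U|^\ell)$ entries of level at most $\ell$. Choose $R$ with $\mu^{R-2}\le|U|^{-11}$.
- In the continuous case there are $O(2^{p\ell^2})$ such entries. By (A3), the right side of (5) is at most $\mu^{R\ell^2}e^{o(\ell^2)}$. Choose $R$ with $\mu^R<2^{-11p}$.

In both cases,
$$|t_k|\le Ck^{-11}.\tag{6}$$

Now let $\tilde t$ be any complex array. Define $\tilde P_w$ by the right side of (4). Starting from $\tilde y_\emptyset=0$, set

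$$\tilde\zeta_w=(\tilde y_{w'},u_w),\qquad \tilde T_w(\zeta)=\sum_{v\preceq w}\tilde P_v(\zeta-\tilde\zeta_v),\qquad \tilde y_w=\tilde T_w(\tilde\zeta_w).\tag{7}$$

This recursion on the level defines $\tilde y_w=Y_w(\tilde t)$, a polynomial with real coefficients in finitely many entries of $\tilde t$. The polynomial depends on the plant only through $m,\mu,R$. Telescoping (4) shows that $Y_w(t)=y_w$.

*Lemma 2.5:* There are $\eta,B>0$ such that $|Y_w(\tilde t)|\le B$ for all words $w$ and all complex $\tilde t$ with $\|\tilde t-t\|_\infty\le2\eta$.

*Proof:* See Appendix B. ∎

*Proof of Lemma 2.3:* Take $\eta$ and $B$ rational. Let $\mathsf p_k=O(k\log(k+1))$ be the $k$th prime. By (6), there is a finitely supported rational array $t^\circ$ such that
$$|t_k-t_k^\circ|\le\eta\,\mathsf p_k^{-10}\quad\text{for all }k.$$
It can be chosen from a finite list determined by $\eta$ and the constant in (6).

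For one coordinate of $Y_w$, write
$$Y_w(t^\circ+\eta s)=B\sum_\gamma\psi_\gamma(w)s^\gamma,$$
where $\gamma$ runs over finitely supported multi-indices. Cauchy's estimate on the unit polydisc and Lemma 2.5 give $|\psi_\gamma(w)|\le1$. Following Bohr's indexing of power series, label $\gamma$ by the integer $i=\prod_k\mathsf p_k^{\gamma_k}$. At $s=(t-t^\circ)/\eta$ we then have $|s^\gamma|\le i^{-10}$.

The family $(\psi_\gamma)$ is determined by the coordinate and by $(m,\mu,R,\eta,B,t^\circ)$. So only countably many families arise from all plants together. Merge them by placing member $i$ of family $a$ in position $2^{a-1}(2i-1)$. Plants with common bounds use only finitely many families, so the merged coefficients satisfy $|c_j|\le Cj^{-10}$. ∎

### C. Stability and convergence of QSA

We allow the plant to depend on the parameter:

$$\theta_{n+1}=\theta_n+a_nf(\theta_n,x_n,u_n),\qquad x_{n+1}=F(\theta_n,x_n,u_n),\qquad a_n=\frac1{n+1}.\tag{8}$$

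Let $\bar f(\theta)$ be the steady-state mean of $f$ under i.i.d. input with $\theta\in\mathbb R^d$ frozen.

**(A5)** The maps $F,f$ are regular jointly in $(\theta,x,u)$. The plants $F(\theta,\cdot)$ satisfy (A2) on a common set $X$, uniformly for $\theta$ in compact sets.

**(A6)** The ODE $\dot\theta=\bar f(\theta)$ has a globally asymptotically stable equilibrium $\theta^*$. Every eigenvalue of $D\bar f(\theta^*)$ has real part less than $-1$.

The eigenvalue condition is that of [1]. The proof below shows that $\bar f$ is $C^1$.

*Theorem 2.6:* Under (A1) and (A4) there is one signal $\boldsymbol u$ such that the following hold for all $F,f$ satisfying (A5) and (A6).

(i) Every bounded solution of (8) with $x_0\in X$ satisfies $|\theta_n-\theta^*|=O(\varphi(n)/n)$.

(ii) Suppose that $F$ does not depend on $\theta$, and that $\partial_\theta f(\theta,\cdot)$ is regular with bounds uniform over $\theta\in\mathbb R^d$. Suppose also, as in [1], that a Lipschitz function $V\ge0$ satisfies
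$$V(\Phi_T\theta)-V(\theta)\le-T|\theta|,\qquad |\theta|>c_0,\quad 0\le T\le1,$$
where $\Phi$ is the mean flow. Then every solution with $x_0\in X$ is bounded.

*Proof:* Replace $\varphi(n)$ by $\min\{\varphi(n),1+\log^2(n+1)\}$ and take the signal of Theorem 2.1. Let $x_k^\theta$ be the trajectory from $x_0$ with $\theta$ frozen, and put
$$S_n(\theta)=\sum_{k<n}\big(f(\theta,x_k^\theta,u_k)-\bar f(\theta)\big).$$

The sensitivity $z_k=\partial_\theta x_k^\theta$ obeys $z_{k+1}=\partial_xF\,z_k+\partial_\theta F$, so Lemma 2.2 applies. Under i.i.d. input, the means of $f$ and of its total derivative $\partial_\theta f+\partial_xf\,z_k$ converge locally uniformly in $\theta$. Hence $\bar f$ is $C^1$, and $D\bar f$ is the steady-state mean of that derivative. Theorem 2.1 now gives, on compact sets,

$$|S_n(\theta)|+\|DS_n(\theta)\|\le C\varphi(n).\tag{9}$$

(i) Let $d_n=|x_n-x_n^{\theta_n}|$, and choose $\ell$ with $K\lambda^\ell\le1/2$. The parameter moves by $O(1/n)$ in $\ell$ steps, and the sensitivities are bounded. Thus $d_{n+\ell}\le d_n/2+C/n$, which gives $d_n=O(1/n)$.

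Set $\hat\theta_n=\theta_n-a_nS_n(\theta_n)$. Then
$$\hat\theta_{n+1}-\hat\theta_n=a_n\bar f(\theta_n)+O(a_nd_n)+a_nS_{n+1}(\theta_n)-a_{n+1}S_{n+1}(\theta_{n+1}).$$
By (9),

$$\hat\theta_{n+1}=\hat\theta_n+a_n\bar f(\hat\theta_n)+O\big(a_n^2\varphi(n+1)\big).\tag{10}$$

This is a bounded Euler scheme with summable errors for a globally asymptotically stable ODE. Hence $\hat\theta_n\to\theta^*$ [3, Ch. 2].

By (A6), there are an inner-product norm and $\epsilon>0$ such that $e_n=\|\hat\theta_n-\theta^*\|$ eventually satisfies
$$e_{n+1}\le\big(1-(1+\epsilon)a_n\big)e_n+Ca_n^2\varphi(n+1).$$
Therefore $(n+1)e_{n+1}\le(1-\epsilon/n)\,ne_n+C\varphi(n+1)/n$. Since $\varphi$ is nondecreasing, induction gives $ne_n=O(\varphi(n))$. Together with (9), this proves (i).

(ii) Here $d_n=0$, $\bar f$ is globally Lipschitz, and $\|DS_n\|\le C\varphi(n)$ on $\mathbb R^d$. So for large $n$, (10) holds with its error multiplied by $1+|\hat\theta_n|$, without assuming boundedness. It follows that
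$$|\hat\theta_{n+1}-\Phi_{a_n}\hat\theta_n|=o(a_n)(1+|\hat\theta_n|).$$
For large $n$, $V(\hat\theta_n)$ therefore does not increase when $|\hat\theta_n|>c_0+1$. Otherwise $\hat\theta_{n+1}$ lies in a fixed ball. Thus $V(\hat\theta_n)$ is bounded. The drift condition with $T=1$ gives $V(\theta)\ge|\theta|$ for $|\theta|>c_0$. Hence $\hat\theta_n$ is bounded, and so is $\theta_n$. ∎

## III. Limits on the Rate of Convergence

The lower bounds apply both to $D_n$ and to the scalar QSA recursion

$$\theta_{n+1}=\theta_n+2a_n\big(g(x_n,u_n)-\theta_n\big),\tag{11}$$

which satisfies (A6) with $\theta^*=\bar g$. With $e_n=\theta_n-\bar g$, summing (11) gives

$$D_n-D_k=\tfrac12(ne_n-ke_k)+\tfrac12\sum_{j=k}^{n-1}e_j.\tag{12}$$

### A. The logarithmic barrier

*Theorem 3.1:* Assume (A1). Let $\varphi\ge1$ be nondecreasing with $\liminf\varphi(n)/\log n<\infty$. For every signal there is an analytic plant in $\mathbb R^2$ satisfying (A2), with an affine output, for which $D_n\ne O(\varphi(n))$. There is also such a plant and output for which (11) has $\theta_n-\theta^*\ne O(\varphi(n)/n)$.

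*Proof:* Suppose either assertion fails for some signal. Directly or through (12), every such plant and output then satisfies

$$|D_n-D_k|\le C\varphi(n)\big(1+\log(n/k)\big),\qquad1\le k\le n.\tag{13}$$

Let $N\to\infty$ along a sequence with $\varphi(N)=O(\log N)$. Let $s(u)$ be a centered coordinate of $u$ with positive variance, so that $|s|\le1$. Let $\rho$ be its characteristic function. Define the window sums $W_{n,\ell}=\sum_{j=1}^\ell s(u_{n-j})$. Applying (13) to the output $s$ gives a constant $C_0$, independent of $\ell$, such that

$$|W_{n,\ell}|\le C_0\log N,\qquad 2\ell\le n\le N.\tag{14}$$

For $(a,t)\in\mathbb C^2$ with $|a|e^{|\operatorname{Im}t|}<1$, consider the plant
$$x_{n+1}=1+ae^{\mathrm its(u_n)}x_n,\qquad x_0=1.$$
It is a contraction on a disc in $\mathbb C$. For the output $x$,
$$D_N(a,t)=\sum_{\ell\ge0}a^\ell\Big(\sum_{\ell\le n<N}e^{\mathrm itW_{n,\ell}}-N\rho(t)^\ell\Big).$$

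This function is holomorphic and is $O(N)$ locally uniformly. By (13), it is $O(\log^2N)$ at each point. The functions $\log^+|D_N|/\log N$ are thus subharmonic, locally uniformly bounded, and tend to zero pointwise. The sub-mean-value inequality and dominated convergence show that they tend to zero locally uniformly.

We use the two-constants theorem [20] in the following form. There is an absolute $\gamma\in(0,1)$ such that every entire function $Q$ satisfies, for all $t_0>0$,
$$|Q(0)|\le\Big(\max_{[t_0,2t_0]}|Q|\Big)^\gamma\Big(\max_{|t|\le3t_0}|Q|\Big)^{1-\gamma}.$$

Choose $t_0<\gamma/(6C_0)$ so small that $|\rho|<1$ on $[t_0,2t_0]$. Then choose $A$ so that $\ell=\lceil A\log N\rceil$ gives $|\rho|^\ell\le1/N$ on that interval. Define
$$Q(t)=\frac1N\sum_{2\ell\le n<N}e^{\mathrm itW_{n,\ell}}.$$

For large $N$ we have $|D_N|\le N^{1/8}$ when $|a|=e^{-1/(8A)}$ and $t\in[t_0,2t_0]$. By Cauchy's estimate, the coefficient of $a^\ell$ is $O(N^{1/4})$. Hence $|Q|\le N^{-1/2}$ on $[t_0,2t_0]$.

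By (14), $|Q(t)|\le N^{3C_0t_0}$ for $|t|\le3t_0$. Therefore $Q(0)\le N^{3C_0t_0-\gamma/2}\to0$. This contradicts $Q(0)=1-2\ell/N$. ∎

In particular, no signal gives bounded centered sums, the property assumed in [1], for all stable analytic plants with their white-noise means.

### B. The smoothness threshold

Call $1=M_0\le M_1\le\cdots$ a *weight sequence* if $\log M_k$ is convex in $k$.

*Theorem 3.2:* Let $\nu$ be uniform on $[0,1]^p$, and let $(M_k)$ be a weight sequence with $\limsup k^{-2}\log M_k>0$. For every signal and every $\beta\in(0,1/2)$ there are a plant in $\mathbb R^4$ satisfying (A2) and an output, with
$$\|F\|_k=O\big((k!)^4\big),\qquad\|g\|_k=O\big((k!)^4M_k\big)$$
on compact sets, such that $D_n\ne O(n^\beta)$. For this pair, (11) has $\theta_n-\theta^*\ne O(n^{\beta-1})$.

*Proof:* The last claim follows from the first and (12). Only one input coordinate is used, so take $p=1$.

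Fix $c>0$ with $M_k\ge e^{ck^2}$ for infinitely many $k$. For these $k$ put $\Omega=ck$ and $\omega=e^\Omega$. All limits below are along this sequence. Convexity gives $M_j\ge\omega^j$ for $j\ge k$, and hence

$$\sup_j\omega^j/M_j\le e^{\Omega^2/c}.\tag{15}$$

Choose $A$ with $A(\frac12-\beta)>1/c$, and then $\lambda<1$ with $8A\log(1/\lambda)<1$. Set
$$N=\lceil e^{A\Omega^2}\rceil,\qquad L=\Big\lfloor\frac{\Omega}{2\log(1/\lambda)}\Big\rfloor .$$

Consider the plants
$$v_{n+1}=u_n,\qquad x_{n+1}=\lambda x_n+H(u_n,v_n),\qquad H=(h_1,h_2,h_3),$$
started at zero. Each satisfies (A2) on a box. We can write $x_n=Z_n(H)$, where $Z_n$ is a positive linear functional applied to each component. Its stationary version is
$$Z(h)=\sum_{j\ge0}\lambda^jh(U_j,U_{j+1}),$$
with the $U_j$ independent and uniform.

*Step 1: a bound that is uniform over nearby plants.* Call a function Gevrey if its derivatives of order $k$ are globally bounded by $C^{k+1}(k!)^2$. This class is an algebra and contains cutoff functions.

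Let $\mathcal H_0$ consist of the Gevrey maps $H:\mathbb R^2\to\mathbb R^3$ that have $h_3\ge0$ and vanish on some half-plane $\{u\le\sigma\}$ with $\sigma>0$. Let $\mathcal H$ be its closure in the norm $\sup_k\|H\|_k/(k!)^4$. Let $\mathcal G$ be the Banach space of functions $g:\mathbb R^3\to\mathbb C$ with norm $\sup_k\|g\|_k/((k!)^4M_k)$. In both norms, derivatives are bounded over the whole space.

If the theorem fails, then $\sup_nn^{-\beta}|D_n(H,g)|$ is finite throughout $\mathcal H\times\mathcal G$. Each $D_n$ is continuous, and is linear in $g$. By Baire's theorem there is a nonempty open set $\mathcal O\subset\mathcal H$ such that

$$|D_n(H,g)|\le Cn^\beta\|g\|_{\mathcal G},\qquad H\in\mathcal O,\quad g\in\mathcal G,\quad n\ge1.\tag{16}$$

Pick $H^0\in\mathcal O\cap\mathcal H_0$. After adding a small multiple of a cutoff to $h_3^0$, we may assume that $|h_1^0|,|h_2^0|\le bh_3^0$ for some $b\ge1$. We still have $H^0=0$ for $u\le\sigma$, for some $\sigma\in(0,1]$.

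*Step 2: a random plant and a test output.* Split $[\sigma/2,\sigma]$ into $L$ equal intervals, indexed by $r\in\mathbb Z/L$. Let $I_r$ and $I_r^+$ be the middle quarter and middle half of interval $r$. Rescaling fixed Gevrey cutoffs gives two families of functions of one variable:

- $0\le\chi_r\le1$, equal to $1$ on $I_r$ and supported in $I_r^+$;
- $q_r$, equal to $u$ on $I_r^+$ and supported in interval $r$.

Put $\Gamma(u,v)=\sum_r\chi_r(u)\chi_{r+1}(v)\in[0,1]$. Let the $\tau_r$ be independent with density $1-|\tau|$ on $[-1,1]$, and set
$$H=H^0+\omega^{-1/4}\Big(\sum_r\tau_rq_r(u),\ \Gamma(u,v),\ 0\Big).$$
The perturbation has norm at most
$$C\omega^{-1/4}\sup_k\frac{(CL)^k}{(k!)^2}\le C\omega^{-1/4}e^{2\sqrt{CL}}\to0.$$
So for large $\omega$, $H\in\mathcal O$ for every $\tau$.

Let $0\le\chi\le1$ be a Gevrey cutoff, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Define
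$$g(x)=e^{\mathrm i\omega x^{(1)}}\,\chi\Big(\omega x^{(2)}-\frac{\omega^{3/4}}{1-\lambda}\Big)\,\chi\big(4b\omega x^{(3)}\big).$$
By (15), both $g$ and $|g|^2$ have norm at most $Ce^{\Omega^2/c}$. By (16) and the choice of $A$, there is $\epsilon>0$ such that, for all $\tau$,

$$|D_N(H,g)|+|D_N(H,|g|^2)|\le N^{1/2-\epsilon}.\tag{17}$$

For $Z$, and equally for each $Z_n$, we can write
$$g(Z(H))=G(Z)\exp\Big(\mathrm i\omega^{3/4}\sum_r\tau_rZ(q_r)\Big),$$
where $G$ does not depend on $\tau$ and $|G|\le1$. If $G(Z)\ne0$, the last cutoff and positivity of $Z$ give

$$\omega|Z(h_1^0)|\le\tfrac14,\qquad\omega|Z(h_2^0)|\le\tfrac14.\tag{18}$$

In particular $|\arg G|\le1/4$. Averaging over $\tau$ produces the nonnegative kernel
$$\mathcal K(Z,Z')=\prod_r\mathsf k\big(\omega^{3/4}(Z(q_r)-Z'(q_r))\big),\qquad \mathsf k(t)=\Big(\frac{\sin(t/2)}{t/2}\Big)^2.$$

*Step 3: the sample sum is large.* Every term in the following double sum has nonnegative real part, so
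$$\mathsf E_\tau\Big|\sum_{n<N}g(x_n)\Big|^2=\sum_{n,n'<N}G(Z_n)\overline{G(Z_{n'})}\,\mathcal K(Z_n,Z_{n'})\ge\sum_{n<N}|G(Z_n)|^2.$$

Suppose $U_j\in I_{j\bmod L}$ for all $0\le j\le3L$. Then both cutoff arguments in $g(Z(H))$ are $O(\omega\lambda^{3L})=O(\omega^{-1/2})$, so $|G(Z)|=1$. This event has probability $(\sigma/(8L))^{3L+1}=N^{-o(1)}$. Applying (17) to $|g|^2$ yields

$$\mathsf E_\tau\Big|\sum_{n<N}g(x_n)\Big|^2\ge N^{1-o(1)}.\tag{19}$$

*Step 4: the stationary mean is small.* If $G(Z)\neq0$, the first cutoff and (18) give $Z(1-\Gamma)\le2\omega^{-3/4}<\lambda^L$. Hence $\Gamma(U_j,U_{j+1})>0$ for all $j<L$. It follows that, for some $a\in\mathbb Z/L$, we have $U_j\in I_{a+j}^+$ for all $j<L$.

On this event, for each $j<L$, $Z(q_{a+j})$ equals $\lambda^jU_j$ plus a function of $(U_i)_{i\ge L}$. Let $Z'$ be an independent copy of $Z$. Condition on $Z'$ and $(U_i)_{i\ge L}$, and integrate over $U_0,\dots,U_{L-1}$ using $\int\mathsf k=2\pi$. This gives
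$$\mathsf E_\tau|\bar g|^2\le\mathsf E\big[\mathbf 1\{G(Z)\ne0\}\,\mathcal K(Z,Z')\big]\le L\prod_{j<L}\frac{2\pi}{\omega^{3/4}\lambda^j}\le L(2\pi\omega^{-1/4})^L.$$
The last expression is $\exp\big(-(1+o(1))\Omega^2/(8\log(1/\lambda))\big)$. By the choice of $\lambda$, it is at most $N^{-1-2\epsilon}$ after decreasing $\epsilon$.

Since $\sum_{n<N}g(x_n)=D_N+N\bar g$, (17) now bounds the $L^2(\tau)$ norm of this sum by $2N^{1/2-\epsilon}$. This contradicts (19). ∎

The factor $(k!)^4$ is $e^{o(k^2)}$, so Theorems 2.1, 3.1 and 3.2 leave no intermediate case.

*Corollary 3.3:* Let $\nu$ be uniform on a cube and let $(M_k)$ be any weight sequence. Consider the plants satisfying (A2), and the outputs, with $\|\cdot\|_k=O((k!)^4M_k)$ on compact sets.

(i) If $\log M_k=o(k^2)$, a nondecreasing $\varphi\ge1$ is achievable if and only if $\varphi(n)/\log n\to\infty$.

(ii) Otherwise, $n^\beta$ is not achievable for any $\beta<1/2$.

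Taking $M_k=e^{\varepsilon k^2/2}$ gives the last row of the table in Section I.

## IV. Application: Approximating a Value Function

The diffusion $dX=-X^3dt+dW$ is treated in [1] by evaluating its Bellman error along a triangular wave. That method uses the generator and sets the state directly. A universal signal allows learning from one simulated trajectory.

Take $U=\{0,1\}$ with equal probabilities, and the weak Euler scheme
$$F(x,u)=x-hx^3+\sqrt h\,(2u-1),\qquad0<h\le1/8.$$
On $X=[-h^{-1/6},h^{-1/6}]$ we have $1/4\le\partial_xF\le1$, and checking the endpoints shows that $X$ is invariant. The derivative equals $1$ only at $x=0$, whose successors are nonzero. By compactness, all two-step compositions are strict contractions. Thus (A2) holds.

Use the basis $\phi(x)=(\log(1+x^2),\,x^2/(1+x^4),\,1)^{\mathsf T}$ and the cost $x^2$ from [1]. With discount $\delta\in(0,1)$ and gain constant $\kappa>0$, TD(0) is (8) with
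$$f(\theta,x,u)=\kappa\,\phi(x)\big[hx^2+\delta\,\theta^{\mathsf T}\phi(F(x,u))-\theta^{\mathsf T}\phi(x)\big].$$
The mean field is affine. Let $\pi$ be the stationary law. As in [19], stationarity and the Cauchy–Schwarz inequality give
$$\theta^{\mathsf T}(D\bar f)\theta\le-\kappa(1-\delta)\,\|\theta^{\mathsf T}\phi\|^2_{L^2(\pi)}.$$

The support of $\pi$ is closed and invariant under both maps. It therefore contains the left endpoint of $X$, together with the strictly increasing orbit of that point under $F(\cdot,1)$. A nonzero analytic function $\theta^{\mathsf T}\phi$ cannot vanish on this infinite compact set. So the quadratic form is negative definite, and (A6) holds for large $\kappa$.

A multiple of $|\theta-\theta^*|$ serves as $V$ in Theorem 2.6(ii). Hence, for every $\varphi$ satisfying (A4) and every initial parameter,
$$|\theta_n-\theta^*|=O(\varphi(n)/n).$$
The limit $\theta^*$ is exactly the TD fixed point of the Euler chain driven by fair coin tosses. The same binary sequence works for every $h\le1/8$ and every $\delta\in(0,1)$.

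## V. Conclusions

A deterministic input chosen in advance can reproduce the white-noise steady state of every regular, incrementally stable plant. It can do so at every rate $\varphi(n)/n$ with $\varphi$ nondecreasing and $\varphi(n)/\log n\to\infty$, and at no other rate of this form. With finitely many input values, smoothness is all the regularity needed. With uniform amplitudes, the improvement in exponent is lost beyond derivative growth $e^{o(k^2)}$.

Three questions remain.

(i) The construction proves existence and has very large constants. We have no efficient generator.

(ii) The lower bounds concern ordinary averages and the iterates of (11). They do not cover general weighted post-processing.

(iii) Unbounded inputs, and plants that contract only on average, lie outside our assumptions.

## Appendix

### A. Proof of Lemma 2.2

Variation of constants bounds $z_n$ uniformly. So the closure of the set reachable from $X\times\{0\}$ is compact and invariant. For two trajectories in this set with the same input,
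$$\delta z_{n+1}=\Lambda(x_n,u_n)\,\delta z_n+O(|\delta x_n|),\qquad|\delta x_n|\le K\lambda^n|\delta x_0|.$$
Hence $|\delta z_\ell|\le C(1+\ell)\lambda^\ell(|\delta x_0|+|\delta z_0|)$. The linearized equations obey the same bounds. This gives (A2) with any rate in $(\lambda,1)$. ∎

### B. Proof of Lemma 2.5

Fix $\kappa\in(\lambda,\mu)$, and put
$$\delta=(\kappa-\lambda)/K,\qquad\Delta_w=\tilde y_w-\tilde y_{w^-},\qquad J_w=\partial_xF(\zeta_w).$$
Let $b$ be twice the constant in (3). It suffices to prove

$$|\Delta_w|\le b\kappa^{|w|}\quad\text{for every nonempty word }w.\tag{20}$$

We will choose a large level $\ell_0$, and then $\eta\le1$. Constants $C$ below depend on neither choice.

At levels up to $\ell_0$, (7) involves finitely many fixed polynomials in $\tilde t$. For small $\eta$, continuity gives

$$|\Delta_w|\le b\lambda^{|w|},\qquad\|\partial_x\tilde T_w(\tilde\zeta_w)-J_w\|\le\delta/2,\qquad|w|\le\ell_0.\tag{21}$$

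Now let $|w|=\ell>\ell_0$, and assume (20) at all lower levels. For $v\preceq w$ of level $j\ge2$,
$$\tilde\zeta_v-\tilde\zeta_{v^-}=(\Delta_{v'},\,u_v-u_{v^-})=O(\kappa^j).$$
So for each $v\preceq w^-$ of level $j$, the ball of radius $C\kappa^j$ about $\tilde\zeta_v$ contains all the finer expansion points up to $\tilde\zeta_w$. In particular it contains the segment $\Sigma$ from $\tilde\zeta_{w^-}$ to $\tilde\zeta_w$. For $|h|\le C\kappa^j$, (4) gives

$$\|D\tilde P_v(h)\|\le C\mu^j,\qquad\|D^2\tilde P_v(h)\|\le C.\tag{22}$$

Indeed, the entries of $\tilde t$ are bounded, and $|h|/\mu^j\le1/2$ except at boundedly many initial levels. At those levels the degree is bounded.

By (7),
$$\Delta_w=\tilde P_w(0)+\tilde T_{w^-}(\tilde\zeta_w)-\tilde T_{w^-}(\tilde\zeta_{w^-}).$$
Let $A_w$ be the average of $\partial_x\tilde T_{w^-}$ over $\Sigma$. Using (22), $|\tilde P_w(0)|\le C\mu^{2\ell}=C\lambda^\ell$, and $|u_w-u_{w^-}|\le C2^{-\ell}$, we obtain

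$$\Delta_w=A_w\Delta_{w'}+O(\lambda^\ell).\tag{23}$$

Let $v\preceq w$ have level $\ell_0$. Apply the first bound in (22) at levels above $\ell_0$, and the second at levels up to $\ell_0$. This gives
$$\|A_w-\partial_x\tilde T_v(\tilde\zeta_v)\|\le C(\mu^{\ell_0}+\ell_0\kappa^{\ell_0}).$$
Also $\|J_v-J_w\|\le C\lambda^{\ell_0}$ by (3). Together with (21), these bounds give $\|A_w-J_w\|\le\delta$ once $\ell_0$ is large. The same estimates hold for $w',w'',\dots$ as long as the level exceeds $\ell_0$.

A product of $k$ consecutive matrices from $J_w,J_{w'},\dots$ is a Jacobian along a true trajectory of the plant. Its norm is therefore at most $K\lambda^k$. Expanding in the perturbations bounds the corresponding product of the matrices $A$ by
$$\sum_{i=0}^k\binom ki\delta^iK^{i+1}\lambda^{k-i}=K\kappa^k.$$
Iterating (23) down to level $\ell_0$ now yields
$$|\Delta_w|\le Kb\,\kappa^{\ell-\ell_0}\lambda^{\ell_0}+C\sum_{j=\ell_0+1}^\ell\kappa^{\ell-j}\lambda^j\le C(\lambda/\kappa)^{\ell_0}\kappa^\ell.$$
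For large $\ell_0$ this is at most $b\kappa^\ell$, which closes the induction. ∎

### C. Proof of Lemma 2.4

*Step 1: signs.* Any finite list of vectors in $[-1,1]^{\mathbb N}$ can be given signs so that every partial sum has $j$th coordinate $O(j^8)$. Polynomial bounds of this kind are due to Beck [15]. We include a short pigeonhole proof of the form we need.

Put $n_k=2^{2^k}$, and keep buffers numbered $k\ge4$. Feed the vectors one at a time into buffer $4$. Each item in buffer $k$ will be a signed sum of at most $n_k$ original vectors, and different items will use disjoint sets of vectors.

When buffer $k$ holds $n_k$ items, their $2^{n_k}$ subset sums have coordinates in $[-n_k^2,n_k^2]$. Since $(2n_k^5)^{n_{k-1}}<2^{n_k}$, two of these sums differ by at most $n_k^{-3}$ in each of the first $n_{k-1}$ coordinates. Their difference is a nonempty signed sum of items. Remove those items, and pass the signed sum to buffer $k+1$.

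At the end, give all remaining items the sign $+$. This fixes all the original signs. Each partial sum is a signed sum of the items that were in the buffers at that time.

Buffer $k$ contributes at most $n_k^2=n_{k-2}^8$ to coordinate $j$. If $k\ge5$ and $j\le n_{k-2}$, it contributes at most $n_kn_{k-1}^{-3}=1/n_{k-1}$. Summing over $k$ gives $O(j^8)$.

*Step 2: selection.* Let $V_1,\dots,V_n$ be random vectors in $[-1,1]^{\mathbb N}$, each with finitely many values. We claim that there are values $v_i$ of $V_i$ with

$$\Big|\sum_{i\le k}(v_i-\mathsf EV_i)(j)\Big|\le Cj^8\quad\text{for all }k\le n,\ j\ge1.\tag{24}$$

We use the binary rounding of [16]. First approximate the probabilities by multiples of $2^{-s}$, with $s$ so large that no partial sum of means changes by more than $1$.

For each $i$, an even number of values have a probability that is an odd multiple of $2^{-s}$. Pair these values, list the half-differences of the pairs in order of $i$, and apply Step 1. Within each pair, move mass $2^{-s}$ in the direction given by its sign.

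All probabilities are now multiples of $2^{1-s}$. Coordinate $j$ of each partial sum of means has changed by $O(2^{-s}j^8)$. Repeating until every law is a point mass proves (24).

*Step 3: overlapping windows.* Divide time into blocks $b_1,b_2,\ldots\in U^L$, using an odd number of blocks that covers $T$. Let $\Psi(b,b')$ be the sum of the centered vectors $(\psi_j(w)-\mathsf E\psi_j(W))_{j\ge1}$ over the $L$ windows of $bb'$ that end in $b'$, divided by $2L$.

The function $\Psi$ takes values in $[-1,1]^{\mathbb N}$ and has mean zero for i.i.d. inputs. It depends on the inputs only through their cells of generation $L$. For a block $\mathsf B$ of i.i.d. inputs, define
$$\Psi_1(b)=\mathsf E\Psi(b,\mathsf B),\qquad\Psi_2(b)=\mathsf E\Psi(\mathsf B,b).$$

First use (24) to choose the odd blocks so that partial sums of $(\Psi_1+\Psi_2)(b_{2i-1})$ are $O(j^8)$ in coordinate $j$. With these fixed, choose the even blocks by applying (24) to
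$$V_i=\tfrac12\big(\Psi(b_{2i-1},\mathsf B)+\Psi(\mathsf B,b_{2i+1})\big).$$
We have $2\mathsf EV_i=\Psi_1(b_{2i-1})+\Psi_2(b_{2i+1})$. Partial sums of these means differ from those already controlled by at most $2$ in each coordinate.

Hence the required sum is $O(Lj^8)$ at the end of each odd block. The first window and an incomplete pair of blocks add $O(L)$. ∎
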